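\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\fm}{\mathfrak{m}}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Which Regression Models Can Be Corrected Exactly from Heteroscedastic, Non-Identically Distributed Proxies?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error distribution of a repeatedly measured covariate may change from one measurement to the next, and from one individual to the next. We determine which regression functions can then be corrected exactly. Suppose that an individual's errors are independent with mean zero, that $b$ of them are symmetric, and that $a$ more may be skewed. An unbiased estimating equation exists when the regression function is a ratio of exponential polynomials with frequencies $\pm t_1\pm\cdots\pm t_b$, each counted $a+1$ times. For every other analytic regression function of a binary outcome, identification fails, even if each error density is known to within a factor arbitrarily close to one. As a result, finitely many proxies with sufficiently small errors can identify a binary regression model if and only if its inverse link is a ratio of exponential polynomials. In that case there is an asymptotically normal M-estimator. The $r$-th power of the logistic function, for integer $r$, needs exactly $\lceil\log_2(r+1)\rceil$ of the proxies to be symmetric. No number of proxies identifies the probit or complementary log-log model, and for the probit model no method has worst-case bias below a fixed power of the error scale.
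\end{abstract}

\section{Introduction}
Corrections for covariate measurement error often draw on repeated measurements, and usually treat them as identically distributed. Spicker, Wallace and Yi \cite{SWY} remove this requirement from regression calibration and from simulation extrapolation (SIMEX, \cite{CS}). In their model each proxy has its own error distribution. The error may be additive or multiplicative, and the analyst does not have to say which. The resulting estimators are approximately consistent. One case is set aside. The empirical SIMEX \cite{DS} lets the error variance differ between individuals, but it leans on identically distributed replicates, and those authors remark that it does not carry over easily.

We ask what is possible when both kinds of heterogeneity are present. For which outcome models can the error still be removed exactly, and for which is approximate consistency the most that any method can offer?

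We answer this for any number of proxies. There is an explicit class of regression functions, depending on the numbers of symmetric and of possibly skewed proxies, whose members have unbiased estimating equations (Theorem \ref{thm:exact}). Outside this class, an analytic regression function for a binary outcome reproduces exactly the data generated by any sufficiently close regression function (Theorem \ref{thm:fail}). Together these results classify the links for which binary regression is identified (Theorem \ref{thm:link}). We also show that the order of approximate consistency attainable for the probit model is finite (Theorem \ref{thm:probit}), and that assuming normal errors gives estimating equations for no further regression functions (Theorem \ref{thm:normal}).

The Framingham data analyzed in \cite{SWY} illustrate the setting. Blood pressure is recorded at three examinations, its distribution changes between them, and it is plausible that some participants fluctuate more than others. The choice between a logistic and a probit model for heart disease would ordinarily matter little. Under such heterogeneity, however, the logistic coefficients are identified by two proxies, one of them symmetric, while the probit coefficients are not identified by any number of examinations.

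\section{Methodology}\label{sec:background}
We write $Y$ for the outcome, $X$ for a scalar covariate, and $X^*=(X_1^*,\ldots,X_k^*)$ for its proxies. Individuals are sampled independently from one population, and we suppress their index.

\subsection{Measurement Error Background}
The model of \cite{SWY} takes $X_j^*=\eta_{0j}+\eta_{1j}X+U_j$ or $X_j^*=\eta_{0j}+\eta_{1j}XV_j$, with independent errors satisfying $E[U_j]=0$ and $E[V_j]=1$. We treat $\eta_{0j}$ and $\eta_{1j}$ as known and standardize them to $0$ and $1$. Our negative results clearly remain true when they are unknown. A multiplicative error is an additive error $U_j=X(V_j-1)$ whose distribution varies between individuals, so both forms are covered by allowing such variation.

General identification results restrict this variation. Schennach \cite{Sch} estimates nonlinear models at the root-$n$ rate from two measurements, one of whose errors is independent of $X$. Hu and Schennach \cite{HS} allow error distributions that depend on $X$, but require the measurements to be independent given $X$ alone. The nonparametric SIMEX \cite{NP} accommodates non-identically distributed replicates when at least one error is symmetric, but uses validation data if the errors depend on $X$. For errors independent of $X$ and of scale $\delta$, Evdokimov and Zeleneev \cite{EZ} construct moment conditions with remainder $O(\delta^{K+1})$ for any chosen $K$.

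\subsection{Unbiased Estimating Equations}
Exact corrections under unrestricted heteroscedasticity are known in two situations. With identically distributed normal replicates, entire functions of $X$ of moderate growth have unbiased estimators that do not involve the error variance \cite{SND}, extending the known-variance results of \cite{Ste}. With one symmetric error and an instrument, Buzas \cite{Buz} gives unbiased estimating equations for mean functions of the form $(c_1+c_2e^{\beta x})/(c_3+c_4e^{\beta x})$; see also \cite[Chapter 6]{CRSC}. This is the closest earlier result, and these functions belong to our class for one symmetric proxy. We know of no earlier description of the class for several proxies, and of no earlier converse.

Our question has a counterpart for panel data with fixed effects, where Bonhomme \cite{Bon} studies moment conditions that are free of the individual effect. Chamberlain \cite{Cha} shows that, with two periods and bounded regressors, only the logistic link guarantees identification. Davezies, D'Haultf\oe uille and Mugnier \cite{DDM} find further links, built from sums of exponentials, for three or more periods. That model is different from ours, and neither set of results implies the other.

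\section{Exact Correction and its Limits}\label{sec:main}
\subsection{Data Structure}
Each individual has an unobserved covariate $X$ and unobserved error distributions $F=(F_1,\ldots,F_k)$. The joint law of $(X,F)$ is unrestricted. We observe $Y$ and $X_j^*=X+U_j$ for $j=1,\ldots,k$, where $k=a+b\ge1$, and we assume:
\begin{itemize}
\item[(A1)] given $(X,F)$, the errors $U_j\sim F_j$ are independent;
\item[(A2)] every $F_j$ has mean zero, and $F_1,\ldots,F_b$ are symmetric;
\item[(A3)] $E[Y\mid X,F,U]=m(X)$.
\end{itemize}
A \emph{structure} consists of $m$ and a law for $(X,F)$. It is \emph{classical} if $F$ is the same for all individuals. When $Y$ is binary, a structure determines the law of $(Y,X^*)$.

An \emph{exponential polynomial} is a finite sum of terms $cx^le^{\zeta x}$ with complex coefficients $c$ and complex \emph{frequencies} $\zeta$. With $D=d/dx$ and $t\in\C^b$, define
\[
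p_t(s)=\prod_{\epsilon\in\{\pm1\}^b}(s-\epsilon_1t_1-\cdots-\epsilon_bt_b),\qquad
\cE_t=\{y:\ p_t(D)^{a+1}y=0\},
\]
where $p_t(s)=s$ if $b=0$. When the $2^b$ signed sums are distinct, $\cE_t$ is spanned by the functions $x^le^{(\pm t_1\pm\cdots\pm t_b)x}$ with $l\le a$. The class that governs our results is
\[
\cR_{a,b}=\{m:\ my_2=y_1\text{ for some }t\in\C^b\text{ and }y_1,y_2\in\cE_t,\ y_2\not\equiv0\}.
\]
It is unchanged by invertible affine transformations of $x$.

\subsection{Construction of the Corrections}
A function $y\in\cE_t$ need not have an unbiased estimator. It can, however, be estimated up to an unknown factor, and this factor is the same for every $y\in\cE_t$.

\begin{theorem}[Exact Estimating Equations]\label{thm:exact}
Let $t\in\C^b$ and $y\in\cE_t$. There are polynomials $P_\epsilon$ on $\R^k$ such that $g_y(w)=\sum_{\epsilon}P_\epsilon(w)\exp(\sum_{j\le b}\epsilon_jt_jw_j)$ satisfies
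\[
E[g_y(X^*)\mid X,F]=y(X)\,c_t(F),\qquad c_t(F)=\prod_{j\le b}\int\cosh(t_ju)\,F_j(du),
\]
whenever $\int e^{\lambda|u|}F_j(du)<\infty$ for all $j$ and some positive $\lambda$ exceeding $|t_1|,\ldots,|t_b|$. \textbf{Proof:} Appendix A.
\end{theorem}

If $my_2=y_1$, it follows that $Yg_{y_2}(X^*)-g_{y_1}(X^*)$, when integrable, has mean zero for every individual. If the true regression function is instead $\widetilde m$, its conditional mean is $\{\widetilde m(X)-m(X)\}y_2(X)c_t(F)$, so the equation carries information about the regression function.

When the signed sums are distinct, the estimator is immediate. We replace
\[
x^le^{(\epsilon_1t_1+\cdots+\epsilon_bt_b)x}\qquad\text{by}\qquad X^*_{b+1}\cdots X^*_{b+l}\,e^{\epsilon_1t_1X_1^*+\cdots+\epsilon_bt_bX_b^*}.
\]
This combines the use of symmetry in \cite{Buz} with the familiar product estimator of a power of a mean \cite{Hal}. The work in Theorem \ref{thm:exact} lies in the case of coinciding sums.

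\subsection{Parameter Identification}
Our main result is that no other analytic regression function can be corrected. Call a density $f$ \emph{regular} if it is positive and smooth, and each ratio $f^{(r)}/f$ is bounded. Logistic and Student densities of any scale are regular. Two densities are \emph{within a factor} $\Gamma$ if each is at most $\Gamma$ times the other.

\begin{theorem}[Failure of Identification]\label{thm:fail}
Let $Y$ be binary, and let $m:\R\to[0,1]$ be real analytic with $m\notin\cR_{a,b}$. Fix a continuous density $f_X$ whose moment generating function is finite everywhere, regular densities $f_1,\ldots,f_k$ satisfying (A2), and $\Gamma>1$. There is an $r_0>0$ such that the following holds for every measurable $\widetilde m:\R\to[0,1]$ with $\int(\widetilde m-m)^2f_X\le r_0^2$.

The law of $(Y,X^*)$ under the classical structure $(\widetilde m,f_X,f_1,\ldots,f_k)$ is also produced by a structure with regression function $m$. In that structure the density of $X$ is within a factor $\Gamma$ of $f_X$, and every individual's $j$-th error density is within a factor $\Gamma$ of $f_j$. \textbf{Proof:} Appendix A.
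\end{theorem}

The data in this theorem can be well behaved, with a normal covariate and small, independent, identically distributed errors. Identification is lost because the analyst cannot rule out a slight heterogeneity in the errors.

\subsection{Binary Regression}
Let $H:\R\to(0,1)$ be real analytic with $H'>0$, and take $m(x)=H(\beta_0+\beta_1x)$. We assume that $\Theta=(\beta_0,\beta_1)'$ lies in the interior of a known compact set $\mathcal T$ on which $\beta_1\neq0$. Let $\cM(a,b,\delta)$ be the set of these structures in which $X$ has a density, the moment generating function of $X$ is finite everywhere, and $\int e^{|u|/\delta}F_j(du)\le2$ for every individual and every $j$. We say that $\Theta$ is \emph{identified} in $\cM(a,b,\delta)$ if structures with different values of $\Theta$ give different laws to $(Y,X^*)$.

\begin{theorem}[Classification of Links]\label{thm:link}
\leavevmode
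\begin{itemize}
\item[(a)] If $H\notin\cR_{a,b}$, then $\Theta$ is not identified in $\cM(a,b,\delta)$ for any $\delta>0$.
\item[(b)] Suppose $Hy_2=y_1$ for real $y_1,y_2\in\cE_t$ with $y_2\ge0$ and $y_2\not\equiv0$. Let $X^*_{k+1}$ be one further proxy, put $W_\Theta=(\beta_0+\beta_1X_j^*)_{j\le k}$, and define
\[
\Psi(\Theta)=\re\{Yg_{y_2}(W_\Theta)-g_{y_1}(W_\Theta)\}\,(1,X^*_{k+1})'.
\]
For all sufficiently small $\delta$, $\Theta$ is identified in $\cM(a+1,b,\delta)$. Under each structure in this set, a minimizer of $\|\sum_{i=1}^n\Psi_i(\Theta)\|$ over $\mathcal T$ is root-$n$ consistent and asymptotically normal, with the usual sandwich variance.
\item[(c)] There exist $a$, $b$ and $\delta$ for which $\Theta$ is identified in $\cM(a,b,\delta)$ if and only if $H$ is a ratio of exponential polynomials.
\end{itemize}
\textbf{Proof:} Appendix A.
\end{theorem}

When $t$ is real, small $\delta$ is used in (b) only for integrability. The conclusion then also holds, for example, for normal errors whose variances have any finite upper bound.

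\section{Examples}\label{sec:examples}
Table \ref{tab} summarizes the consequences for binary outcomes, which we derive below.

\begin{table}[ht]
\centering
\caption{Number of symmetric proxies needed to identify $\Theta$. Where a number is given, one further proxy of either kind suffices. In the first two rows a smaller number fails, however many skewed proxies are added.}\label{tab}
\begin{tabular}{ll}
\toprule
Inverse link & Symmetric proxies\\
\midrule
$\expit(x)=(1+e^{-x})^{-1}$ & $1$\\
$\expit(x)^r$, $r$ a positive integer & $\lceil\log_2(r+1)\rceil$\\
Mixture of $r$ logistic curves & at most $r$\\
$\expit(x)^r$, $r>0$ not an integer & no number suffices\\
Probit, complementary log-log, Cauchy & no number suffices\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Linear, Log-Linear and Logistic Regression Models}
These are the three models simulated in \cite{SWY}, and all lie in $\cR_{0,1}$. The first corresponds to $t=0$. For the others, take $t=1/2$ and $y_1=e^{x/2}$, with $y_2=e^{-x/2}$ or $y_2=e^{x/2}+e^{-x/2}$. This gives equations of the kind found in \cite{Buz}.

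Some symmetry is necessary. The class $\cR_{a,0}$ consists of rational functions, and a bounded rational function has the same limit at $\pm\infty$. Without a symmetric proxy, therefore, no link is identified.

\subsection{Generalized Logistic Regression Models}
For a mixture $H(x)=\sum_{j\le r}w_j\expit(\mu_j+\lambda_jx)$, Theorem \ref{thm:link}(b) applies with $b=r$, $t_j=\lambda_j/2$ and $y_2=\prod_j\cosh\{(\mu_j+\lambda_jx)/2\}$.

Next take $H=\expit^r$ with $r$ a positive integer. The signed sums of $t_j=2^{j-2}$ are the numbers $n-s_0$, $0\le n<2^b$, where $s_0=(2^b-1)/2$. If $2^b\ge r+1$, we may therefore use $y_1=e^{(r-s_0)x}$ and $y_2=e^{-s_0x}(1+e^x)^r$.

Conversely, suppose that $e^{rx}y_2=(1+e^x)^ry_1$. By linear independence, this identity holds separately for each power of $x$ and each class of frequencies modulo the integers. A nonzero component $x^le^{\zeta x}\sum_nc_ne^{nx}$ of $y_2$ thus gives a Laurent polynomial $\sum_nc_nw^n$ with a zero of order at least $r$ at $w=-1$. Then $\sum_nc_n(-1)^nn^i=0$ for $0\le i<r$, and a Vandermonde determinant shows that at least $r+1$ of the $c_n$ are nonzero. Hence $2^b\ge r+1$, whatever the value of $a$.

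If $r$ is not an integer, then $H'/H=r/(1+e^x)$ has a non-integer residue. So $H$ has no meromorphic extension to $\C$, and is not a ratio of exponential polynomials. The same is true of the Cauchy link, whose derivative has nonzero residues.

\subsection{Probit Regression Models}\label{sec:probit}
A nonzero exponential polynomial cannot decay faster than every exponential on a half-line. If it did, its Laplace transform over that half-line would be both entire and a nonzero proper rational function. Applying this to $y_1=Hy_2$ or to $y_2-y_1=(1-H)y_2$ excludes every link with a tail lighter than exponential. This covers the probit link $\Phi$ and the complementary log-log link.

For the probit model we can bound from below the rate at which the ambiguity vanishes with the error.

\begin{theorem}[Finite Order of Approximate Consistency]\label{thm:probit}
Let $m(x)=\Phi(\beta_0+\beta_1x)$ with $\beta_1\ne0$, let $f_X$ be a normal density, and let $f_1,\ldots,f_k$ and $\Gamma$ be as in Theorem \ref{thm:fail}. There is a finite $\nu$ such that, for all small $\delta$ and all $\|\widetilde\Theta-\Theta\|\le\delta^\nu$, the conclusion of Theorem \ref{thm:fail} holds for $\widetilde m(x)=\Phi(\widetilde\beta_0+\widetilde\beta_1x)$ and the error densities $\delta^{-1}f_j(u/\delta)$. \textbf{Proof:} Appendix A.
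\end{theorem}

Take $\|\widetilde\Theta-\Theta\|=\delta^\nu$. At every sample size, any estimator then errs by at least $\delta^\nu/2$, with probability at least one half, under one of the two structures. Corrections of arbitrarily high order, available for classical errors \cite{EZ}, do not exist here.

\section{Extension to Normal Errors}\label{sec:normal}
The empirical SIMEX is motivated by normal errors, and one might hope that normality would enlarge the class of correctable models. It does when two variances are known to be equal. In that case $\re m\{(X_1^*+X_2^*)/2+i(X_1^*-X_2^*)/2\}$ is unbiased for $m(X)$, for entire $m$ of moderate growth \cite{SND}. The gain disappears as soon as the variances may differ, however slightly.

\begin{theorem}[Normal Errors with Unequal Variances]\label{thm:normal}
Let $m$ be continuous on $\R$, and let $V\subset(0,\infty)^k$ be a nonempty open box. Suppose that $g_1(X^*)$ and $g_2(X^*)$ are integrable, with means $G_1(x,v)$ and $G_2(x,v)$, when the $X_j^*\sim N(x,v_j)$ are independent, for all $x\in\R$ and $v\in V$. If $G_1=mG_2$ and $G_2\not\equiv0$, then $m\in\cR_{0,k}$. \textbf{Proof:} Appendix A.
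\end{theorem}

For a binary outcome, every estimating function has the form $Yg_2-g_1$. It is unbiased for every individual exactly when $G_1=mG_2$. If also $G_2\equiv0$, it is unbiased under every regression function and so is uninformative. Normal errors therefore give informative equations for the same regression functions as symmetric errors do. This explains the difficulty noted in \cite{SWY}.

\section{Discussion}
When error distributions vary across both proxies and individuals, the possibility of exact correction is decided by the algebraic form of the regression function. Each symmetric proxy doubles the number of frequencies allowed, and each skewed proxy raises their multiplicity. For the remaining analytic binary models, including the probit, inconsistency cannot be avoided without further assumptions on the errors.

The negative results persist under ignorable incomplete replication, since deleting proxies at random preserves observational equivalence. They also persist with error-free covariates taking finitely many values, by applying Theorem \ref{thm:fail} in each stratum.

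Our bounds on the size of the ambiguity are not sharp, and it may be numerically small when there are several precise proxies. We have not found the least exponent $\nu$ in Theorem \ref{thm:probit}. Nor have we determined when the extra proxy in Theorem \ref{thm:link}(b) can be omitted, or studied the efficiency and finite-sample behavior of that estimator.

\appendix
\section{Supplementary Appendix A}
Call an exponent $\alpha\in\{0,1,\ldots\}^k$ \emph{admissible} if $\alpha_j$ is even for $j\le b$ and $\alpha_j\neq1$ for $j>b$. Under (A1) and (A2), only these exponents occur in an individual's error moment generating function. Let $A=\C[z_1,\ldots,z_k]$, let $R\subset A$ be the span of the admissible monomials, and put
\[
\sigma=z_1+\cdots+z_k,\qquad B=R[\sigma]\subset A,\qquad I=\{Q\in R[s]:Q(\sigma,z)=0\}.
\]
The algebra $R$ is finitely generated and contains every $z_j^2$. Hence $R$ is Noetherian, and $A$ and $B$ are finitely generated $R$-modules. We use three standard facts \cite{AM}.
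\begin{itemize}
\item[(F1)] A nonzero finitely generated module $N$ satisfies $\fm N\ne N$ for some maximal ideal $\fm$.
\item[(F2)] Each maximal ideal of $R$, or of $R[x]$, consists of the elements vanishing at some point of $\C^k$, or of $\C^{k+1}$ (lying over and the Nullstellensatz).
\item[(F3)] For each ideal $\fm$ of $R$ there is an $n$ with $\fm^nA\cap B\subset\fm B$ (Artin--Rees).
\end{itemize}
For $Q\in R[s]$ and $m$ analytic at $x$, Leibniz's rule gives
\[
Q^{[m]}(x):=e^{-\sigma x}Q(D,z)\{m(x)e^{\sigma x}\}=\sum_{l\ge0}\frac{m^{(l)}(x)}{l!}\,(\partial_s^lQ)(\sigma,z)\ \in B.
\]

\begin{lemma}\label{lem:fibre}
(a) If $Q\in I$ and $t\in\C^b$, then $p_t(s)^{a+1}$ divides $Q(s,(t,0))$.

(b) Let $z^0\in\C^k$, $t=(z^0_1,\ldots,z_b^0)$ and $s_0=\sum_{j>b}z_j^0$. Some $Q\in I$ satisfies $Q(s,z^0)=p_t(s-s_0)^{a+1}$.
\end{lemma}

\begin{lemma}\label{lem:onto}
Let $m$ be analytic near $x_0\in\C$. Suppose that no identity $my_2=y_1$, with $t\in\C^b$, $y_1,y_2\in\cE_t$ and $y_2\not\equiv0$, holds near $x_0$. Then $Q\mapsto Q^{[m]}(x_0)$ maps $I$ onto $B$.
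\end{lemma}

Consider real signed kernels $\kappa_\alpha(x,dv)$, with $v\in\R^k$, indexed by a finite set $\cA$ of admissible exponents. For $z\in i\R^k$ put
\begin{equation}\label{eq:Delta}
\Delta(x,z)=\sum_{\alpha\in\cA}z^\alpha\int\prod_j\cosh(z_jv_j)\,\kappa_\alpha(x,dv).
\end{equation}
We say that the kernels \emph{represent} a function $\rho$ if, for all $z\in i\R^k$,
\begin{equation}\label{eq:rep}
\int e^{\sigma x}\Delta(x,z)\,dx=0,\qquad\int m(x)e^{\sigma x}\Delta(x,z)\,dx=\int e^{\sigma x}\rho(x)\,dx.
\end{equation}

\begin{lemma}\label{lem:rep}
Let $m\notin\cR_{a,b}$ be real analytic on $\R$, and let $J_0$ be a nonempty open interval. There are a compact interval $J\subset J_0$, a set $\cA$ and a constant $K$ with the following property. For every $\gamma\ge1$, every real $\rho$ with $\int e^{\lambda|x|}|\rho|<\infty$ for all $\lambda$ is represented by kernels $\kappa_\alpha(x,v)\,dv$ which vanish for $x\notin J$ and satisfy
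\[
|\kappa_\alpha(x,v)|\le e^{-\gamma\|v\|_1}\int e^{K\gamma(1+|x'|)}|\rho(x')|\,dx'.
\]
\end{lemma}

\begin{lemma}\label{lem:mix}
Let $f_1,\ldots,f_k$ be regular densities satisfying (A2), with $|f_j'|\le cf_j$ and $|f_j^{(\alpha_j)}|\le Mf_j$ for $\alpha\in\cA$. Let $0<\theta<1$. Suppose that the kernels $\kappa_\alpha$ represent $(\widetilde m-m)f_X$, and that
\[
w(x):=(M/\theta)^k\sum_{\alpha\in\cA}\int e^{c\|v\|_1}|\kappa_\alpha|(x,dv)\le f_X(x)\quad\text{for all }x.
\]
Then the conclusion of Theorem \ref{thm:fail} holds with $\Gamma=(1+\theta)/(1-\theta)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:fibre}]
(a) Write $z=(t,\tau)$ with $\tau\in\C^a$. Since $Q$ is even in each $t_j$, we have $Q(\epsilon't+\sum_j\tau_j,(t,\tau))=0$ for every $\epsilon$. For $0\le r\le a$, apply $\partial_{\tau_1}\cdots\partial_{\tau_r}$ and set $\tau=0$. No monomial of $Q$ is linear in any $\tau_j$, so the only term that survives is $(\partial_s^rQ)(\epsilon't,(t,0))$, which is therefore zero. This proves divisibility on the dense set of $t$ for which the sums $\epsilon't$ are distinct. The remainder on division by the monic polynomial $p_t^{a+1}$ is polynomial in $t$, so it vanishes for all $t$.

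(b) Let $S_0=\{j>b:z_j^0=0\}$ and $S_1=\{j>b:z_j^0\ne0\}$, and put $T_l=\sum_{j\in S_0}z_j^l$. Newton's identities express $(a+1)!$ times the elementary symmetric polynomial of degree $a+1$ as a polynomial $\mathcal N$ in the first $a+1$ power sums, with $\mathcal N(s,0,\ldots,0)=s^{a+1}$. Since $|S_0|\le a$, we have $\mathcal N(T_1,\ldots,T_{a+1})=0$. Define
\[
Q(s,z)=\prod_{j\in S_1}\Big(\frac{z_j}{z_j^0}\Big)^2\prod_{\epsilon\in\{\pm1\}^b}\mathcal N\Big(s-\sum_{j\le b}\epsilon_jz_j-\sum_{j\in S_1}z_j,\ T_2,\ldots,T_{a+1}\Big).
\]
The exponent of $z_j$ in any monomial is even for $j\le b$, is not one for $j\in S_0$, and is at least two for $j\in S_1$. Thus $Q\in R[s]$. The factor with $\epsilon=(1,\ldots,1)$ vanishes at $s=\sigma$, and $Q(s,z^0)$ is as stated.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:onto}]
The pairs $(Q(\sigma,z),Q^{[m]}(x_0))$, for $Q\in R[s]$, form an $R$-submodule $L$ of $B\oplus B$. It suffices to show that $L=B\oplus B$. Suppose not. By (F1) and (F2), there are a point $z^0$ and linear functionals $\ell_1,\ell_2$ on $B$, not both zero, such that $\ell_1\oplus\ell_2$ vanishes on $L$ and
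\[
\ell_i(r\sigma^n)=r(z^0)\,\ell_i(\sigma^n)\qquad(r\in R,\ n\ge0).
\]
Take $Q$ from Lemma \ref{lem:fibre}(b), and apply $\ell_i$ to $\sigma^nQ(\sigma,z)=0$. This shows that the sequence $\ell_i(\sigma^n)$ obeys the linear recurrence with characteristic polynomial $p_t(s-s_0)^{a+1}$. Hence there are $y_1,y_2\in e^{s_0x}\cE_t$, not both zero, with $y_i^{(n)}(x_0)=\ell_i(\sigma^n)$ for all $n$. The element of $L$ given by $Q=s^n$ yields
\[
0=y_1^{(n)}(x_0)+\sum_l\binom nlm^{(l)}(x_0)y_2^{(n-l)}(x_0)=(y_1+my_2)^{(n)}(x_0).
\]
By analyticity $y_1+my_2=0$ near $x_0$, which forces $y_2\not\equiv0$. Cancelling $e^{s_0x}$ contradicts the hypothesis.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rep}]
We solve the underdetermined system \eqref{eq:rep} by transposing a differential identity. This device is known from Gromov's work on underdetermined linear equations \cite[Section 2.3.8]{Gro}.

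\emph{Step 1: a differential identity on an interval.} By Lemma \ref{lem:onto}, each $x\in J_0$ has a $Q\in I$ with $Q^{[m]}(x)=1$. Taking real parts, we may assume that $Q$ has real coefficients. For $Q$ of total degree at most $n$, these requirements form a finite linear system whose matrix is analytic in $x$. For some $n$ it is solvable at uncountably many $x$. The matrix and the augmented matrix both have their maximal ranks outside a countable set, so the two maximal ranks are equal. Near a point where the matrix has maximal rank, Cramer's rule gives a solution that is analytic in $x$.

On a neighborhood of some nondegenerate compact interval $J\subset J_0$, we thus have
\begin{equation}\label{eq:bezout}
\sum_{r\le n}c_r(x,z)D^re^{\sigma x}=0,\qquad\sum_{r\le n}c_r(x,z)D^r\{m(x)e^{\sigma x}\}=e^{\sigma x}.
\end{equation}
Here each $c_r$ is a finite sum of admissible monomials whose coefficients are real analytic in $x$.

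\emph{Step 2: moving $\rho$ into $J$.} For real $h$, let $\sum_{l<2^k}e_l(h,z)s^l$ be the Hermite interpolant of $s\mapsto e^{sh}$ at the $2^k$ nodes $\pm z_1\pm\cdots\pm z_k$, counted with multiplicity. One node is $\sigma$, so
\[
e^{\sigma h}=\sum_le_l(h,z)\sigma^l.
\]
Each $e_l$ is even in every $z_j$. It is real for $z\in i\R^k$, because the nodes are then closed under conjugation.

The Hermite--Genocchi formula writes each divided difference as an integral of a derivative over the convex hull of the nodes. On that hull, $|s|\le\|z\|_1$ and $|\re s|\le\|\re z\|_1$. Applying this to Newton's form of the interpolant of $s^re^{sh}$ shows that $\partial_h^re_l$ is entire in $z$, and that
\begin{equation}\label{eq:interp}
|\partial_h^re_l(h,z)|\le C_r\{(1+\|z\|_1)(1+|h|)\}^{2^k+r}e^{|h|\,\|\re z\|_1}.
\end{equation}

Put $d_l(x,z)=\int e_l(x'-x,z)\rho(x')\,dx'$. Then $\sum_ld_l(x,z)D^le^{\sigma x}=\int e^{\sigma x'}\rho(x')\,dx'$ for every $x$. Fix a smooth real $\chi$, supported in $J$, with $\int\chi=1$, and define
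\[
\rho_1=\sum_l(-D)^l(\chi d_l),\qquad\Delta=\sum_r(-D)^r(c_r\rho_1).
\]
Integration by parts gives $\int e^{\sigma x}\rho_1\,dx=\int e^{\sigma x}\rho\,dx$. A second integration by parts, together with \eqref{eq:bezout}, gives \eqref{eq:rep}.

\emph{Step 3: the kernels.} By construction, $\Delta=\sum_\alpha z^\alpha\Delta_\alpha(x,z)$, summed over finitely many admissible $\alpha$. Each $\Delta_\alpha$ vanishes for $x\notin J$, is entire and even in every $z_j$, and is real on $i\R^k$. By \eqref{eq:interp}, on the tube $\max_j|\re z_j|\le\gamma$,
\[
|\Delta_\alpha|\le C(1+\|z\|_1)^qS,\qquad S=\int e^{C\gamma(1+|x'|)}|\rho(x')|\,dx',
\]
where $C$ and the integer $q$ do not depend on $\gamma$ or $\rho$.

Let $\Omega(z)=\prod_j\{(\gamma+1)^2-z_j^2\}^{q+1}$. On the tube, $|(\gamma+1)^2-z_j^2|\ge1+(\im z_j)^2$, and so $|\Delta_\alpha/\Omega|\le C'\gamma^qS\prod_j\{1+(\im z_j)^2\}^{-1}$. Define
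\[
\kappa^0_\alpha(x,v)=(2\pi i)^{-k}\int_{i\R^k}e^{-z'v}\,\frac{\Delta_\alpha(x,z)}{\Omega(z)}\,dz.
\]
This function is real and even in every $v_j$. Moving the contours to $\re z_j=\gamma\operatorname{sign}(v_j)$ gives $|\kappa_\alpha^0|\le C'\gamma^qSe^{-\gamma\|v\|_1}$. By Fourier inversion and evenness,
\[
\Delta_\alpha(x,z)=\Omega(z)\int\prod_j\cosh(z_jv_j)\,\kappa^0_\alpha(x,v)\,dv\qquad(z\in i\R^k).
\]
The polynomial $\Omega$ has fixed degree and only even exponents, and its coefficients are polynomials in $\gamma$. Expanding it puts $\Delta$ in the form \eqref{eq:Delta}, with the stated bound for $K$ large enough.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mix}]
For given $\alpha$ and $v$, let
\[
\zeta_j(u)=\frac{\theta e^{-c|v_j|}}{2M}(-1)^{\alpha_j}\{f_j^{(\alpha_j)}(u-v_j)+f_j^{(\alpha_j)}(u+v_j)\}.
\]
Since $f_j(u\pm v_j)\le e^{c|v_j|}f_j(u)$, we have $|\zeta_j|\le\theta f_j$. Since $\alpha$ is admissible, $\int u\zeta_j(u)\,du=0$ for every $j$, and $\zeta_j$ is even for $j\le b$. Thus $f_j\pm\zeta_j$, once normalized, are densities satisfying (A2) and within a factor $\Gamma$ of $f_j$.

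Put $\omega_\alpha(x,dv)=(M/\theta)^ke^{c\|v\|_1}\kappa_\alpha(x,dv)$, and write $\prod f_j$ for $\prod_jf_j(u_j)$, and similarly for $\zeta_j$. Define
\begin{align*}
f_{X,U}(x,u)&=f_X(x)\prod f_j+\sum_\alpha\int\prod\zeta_j\;\omega_\alpha(x,dv)\\
&=\{f_X(x)-w(x)\}\prod f_j+\sum_\alpha\int\Big(\prod f_j\pm\prod\zeta_j\Big)|\omega_\alpha|(x,dv),
\end{align*}
where $\pm$ is the sign of $\omega_\alpha$. We have the identity
\[
\prod f_j\pm\prod\zeta_j=2^{1-k}\sum_{\epsilon\in\{\pm1\}^k:\ \epsilon_1\cdots\epsilon_k=\pm1}\ \prod_j(f_j+\epsilon_j\zeta_j).
\]
So for each $x$, the function $f_{X,U}(x,\cdot)$ is a nonnegative mixture of products of permitted densities. The first expression also gives $|f_{X,U}-f_X\prod f_j|\le\theta f_X\prod f_j$, so the marginal in $x$ is within a factor $\Gamma$ of $f_X$.

For $z\in i\R^k$, put $\widehat f(z)=\int e^{z'u}\prod f_j\,du$. Then
\[
\int e^{z'u}f_{X,U}(x,u)\,du=\{f_X(x)+\Delta(x,z)\}\widehat f(z).
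\]
By \eqref{eq:rep} at $z=0$, $f_{X,U}$ has total mass one. Taking $F$ to be the mixture component and $m$ to be the regression function therefore defines a structure. Under it, \eqref{eq:rep} gives
\[
E[e^{z'X^*}]=\widehat f(z)\int e^{\sigma x}f_X\,dx,\qquad E[Ye^{z'X^*}]=\widehat f(z)\int e^{\sigma x}\widetilde mf_X\,dx.
\]
These are also the values under the classical structure, and they determine the law of $(Y,X^*)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Let $\bar t=(t,0)$ and $\fm=\{r\in R:r(\bar t)=0\}$. Define a linear functional on $B$ by
\[
\ell\{Q(\sigma,z)\}=\{Q(D,\bar t)y\}(0),\qquad Q\in R[s].
\]
It is well defined by Lemma \ref{lem:fibre}(a). It satisfies $\ell(r\sigma^n)=r(\bar t)y^{(n)}(0)$ for $r\in R$, and so vanishes on $\fm B$. By (F3), it extends to a linear functional on $A$ that vanishes on $\fm^nA$ for some $n$.

Since $z_j^2-\bar t_j^{\,2}\in\fm$, the zeros of the ideal $\fm^nA$ lie among the points $(\pm t_1,\ldots,\pm t_b,0)$. By the Nullstellensatz, this ideal contains every polynomial that vanishes to sufficiently high order at those points. Hence $\ell$ is a finite linear combination of partial derivatives evaluated there. In particular, it extends to entire functions and is continuous under locally uniform convergence. Set $g_y(w)=\ell(e^{z'w})$, which has the stated form.

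Suppose first that the $F_j$ have bounded support. Then $M_F(z)=\prod_j\int e^{z_ju}F_j(du)$ is entire, and its power series contains only admissible monomials. Applying $\ell$ term by term gives
\[
E[g_y(X^*)\mid X=x,F]=\ell\{e^{\sigma x}M_F(z)\}=\sum_n\frac{x^n}{n!}y^{(n)}(0)M_F(\bar t)=y(x)c_t(F).
\]
Every mean-zero law is a mixture of mean-zero laws on at most two points, and every symmetric law is a mixture of symmetric laws of this kind. The moment condition makes $g_y(X^*)$ conditionally integrable, so the general case follows from Fubini's theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fail}]
Choose $\theta$ with $(1+\theta)/(1-\theta)=\Gamma$, a constant $c$ with $|f_j'|\le cf_j$ for all $j$, and an open interval $J_0$ on which $f_X>0$. Apply Lemma \ref{lem:rep} with $\gamma=c+1$ and $\rho=(\widetilde m-m)f_X$. The function $w$ of Lemma \ref{lem:mix} vanishes outside $J$. By the Cauchy--Schwarz inequality, it is at most $Cr_0$ on $J$, where $C$ does not depend on $\widetilde m$. Take $r_0=\min_Jf_X/C$, and apply Lemma \ref{lem:mix}.
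\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:link}]
(a) By affine invariance, $m(x)=H(\beta_0+\beta_1x)$ is not in $\cR_{a,b}$. Apply Theorem \ref{thm:fail} with $f_X$ normal, $\Gamma=4/3$, and logistic densities $f_j$ scaled so that $\int e^{|u|/\delta}f_j\le3/2$. By dominated convergence, $\widetilde m(x)=H(\widetilde\beta_0+\widetilde\beta_1x)$ satisfies its hypothesis for all $\widetilde\Theta$ near $\Theta$. Both structures belong to $\cM(a,b,\delta)$.

(b) Uniformly over $\mathcal T$, the function $\Psi$ and its derivative in $\Theta$ are bounded by $C\exp(C\sum_{j\le k+1}|X_j^*|)$. This bound is square integrable when $\delta$ is small. By Jensen's inequality,
\[
\Big|\int\cosh(\beta_1t_ju)F_j(du)-1\Big|\le2^{\delta|\beta_1t_j|}-1\qquad\text{if }\delta|\beta_1t_j|\le1.
\]
Hence $c_\Theta:=\re c_{\beta_1t}(F)\ge1/2$ on $\mathcal T$ when $\delta$ is small. If $t$ is real, then $c_\Theta\ge1$ regardless.

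Let $\Theta_0$ be the true value, and put $\xi=(1,X)\Theta$ and $\xi_0=(1,X)\Theta_0$. The entries of $W_\Theta$ are proxies for $\xi$ with errors $\beta_1U_j$. By Theorem \ref{thm:exact} and (A1)--(A3),
\[
E[\Psi(\Theta)]=E\big[\{H(\xi_0)y_2(\xi)-y_1(\xi)\}\,c_\Theta\,(1,X)'\big].
\]
For $\Theta\ne\Theta_0$ it follows that
\[
(\Theta_0-\Theta)'E[\Psi(\Theta)]=E\big[(\xi_0-\xi)\{H(\xi_0)-H(\xi)\}\,y_2(\xi)\,c_\Theta\big]>0.
\]
The inequality is strict because $H$ is strictly increasing, $X$ has a density, $\beta_1\neq0$, and the zeros of $y_2$ are isolated. Thus $\Theta_0$ is the only zero of $E[\Psi(\Theta)]$ in $\mathcal T$, which proves identification.

The Jacobian at $\Theta_0$ is $-E[H'(\xi_0)y_2(\xi_0)c_{\Theta_0}(1,X)'(1,X)]$, which is negative definite. We therefore have a compact parameter set, a unique interior zero, a nonsingular Jacobian, and a continuously differentiable $\Psi$ which, with its derivative, has a square integrable envelope. These conditions give consistency and asymptotic normality \cite[Theorems 2.6 and 3.4]{NM}.

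(c) Necessity follows from (a). Conversely, suppose $Hy_2=y_1$ for exponential polynomials with $y_2\not\equiv0$. Multiplying by the complex conjugate of $y_2$, we may assume that both are real and that $y_2\ge0$. Let $\zeta_1,\ldots,\zeta_r$ be their frequencies, and let $a$ be the highest power of $x$ that occurs. Every $\zeta_l$ is a signed sum of the entries of $t=(\zeta_1,\zeta_1,\ldots,\zeta_r,\zeta_r)/2$. So $y_1,y_2\in\cE_t$ with $b=2r$, and (b) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:probit}]
After an affine transformation of $X$ and the proxies, we may take $m=\Phi$. This changes distances between parameters by a bounded factor, which is absorbed by increasing $\nu$. Write $\phi=\Phi'$.

We first obtain \eqref{eq:bezout} on the whole line. For $Q\in I$, the term $l=0$ of $Q^{[\Phi]}$ vanishes, and so $Q^{[\Phi]}=\phi\,\widetilde Q$ with $\widetilde Q\in B[x]$. Let $N$ be the $R[x]$-module generated by these $\widetilde Q$. The function $\Phi$ is entire and, by Section \ref{sec:probit}, is not a ratio of exponential polynomials. Lemma \ref{lem:onto} therefore applies at every $x_0\in\C$, and gives $N+(x-x_0)B[x]=B[x]$. By (F2), every maximal ideal of $R[x]$ contains some $x-x_0$. So $N=B[x]$ by (F1).

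It follows that $1=\sum_lx^l\widetilde Q_l$ for finitely many $Q_l\in I$, which may be taken real. Write $\sum_lx^lQ_l=\sum_r\bar c_r(x,z)s^r$. Then \eqref{eq:bezout} holds for all $x$ with $c_r=\bar c_r/\phi$, where each $\bar c_r$ is a polynomial.

Let $\rho=(\widetilde m-\Phi)f_X$. Choose a smooth $\chi_0:\R\to[0,1]$ equal to one on $[-1,1]$ and to zero outside $[-2,2]$. We represent $\rho_{\rm in}(x)=\rho(x)\chi_0(\delta^2x)$ and $\rho_{\rm out}=\rho-\rho_{\rm in}$ separately.

By \eqref{eq:bezout} and integration by parts, $\Delta=\sum_r(-D)^r(c_r\rho_{\rm in})$ satisfies \eqref{eq:rep} for $\rho_{\rm in}$. It has the form \eqref{eq:Delta}, with kernels concentrated at $v=0$. With $h(x)=\widetilde\beta_0+(\widetilde\beta_1-1)x$, we have
\[
\frac{\widetilde m(x)-\Phi(x)}{\phi(x)}=h(x)\int_0^1\exp\{-sxh(x)-s^2h(x)^2/2\}\,ds.
\]
If $\nu\ge4$, this function and each of its derivatives are $O(\delta^{\nu-2})$ on $|x|\le2\delta^{-2}$. The $\bar c_r$ and the ratios $f_X^{(r)}/f_X$ are fixed polynomials. So these kernels have total variation at most $C\delta^{\nu-q_1}f_X(x)$, where $q_1$ does not depend on $\nu$ or $\delta$.

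For $\rho_{\rm out}$, apply Lemma \ref{lem:rep} with $\gamma=c/\delta+1$, where $|f_j'|\le cf_j$. The resulting kernels vanish outside a fixed compact interval. Since $f_X$ is normal, for small $\delta$ they are bounded by
\[
e^{-\gamma\|v\|_1}\int_{|x'|\ge\delta^{-2}}e^{K\gamma(1+|x'|)}f_X(x')\,dx'\le e^{-\gamma\|v\|_1}e^{-c'\delta^{-4}},
\]
for some $c'>0$.

The scaled error densities satisfy the hypotheses of Lemma \ref{lem:mix} with $c/\delta$ in place of $c$, and with $M^k=O(\delta^{-q_2})$ for a fixed $q_2$. For the sum of the two families of kernels,
\[
w(x)\le C\delta^{-q_2}\big(\delta^{\nu-q_1}+e^{-c'\delta^{-4}}\big)f_X(x).
\]
If $\nu>\max(4,q_1+q_2)$, this is at most $f_X(x)$ for small $\delta$, and Lemma \ref{lem:mix} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:normal}]
On a small complex neighborhood of any $(x_0,v_0)\in\R\times V$, the modulus of the normal density is bounded by a multiple of the density at $(x_0,v_1)$, where $v_1\in V$ has larger coordinates than $v_0$. So $G_1$ and $G_2$ are analytic and may be differentiated under the integral.

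Here $a=0$ and $R=\C[z_1^2,\ldots,z_k^2]$. For $Q\in R[s]$, let $Q(\partial)$ be the operator obtained by substituting $\partial_x$ for $s$ and $2\partial_{v_j}$ for $z_j^2$. It multiplies the moment generating function $\exp(\sigma x+\sum_jv_jz_j^2/2)$ by $Q(\sigma,z)$. Its action on the normal density, and hence on $G_1$ and $G_2$, therefore depends only on $Q(\sigma,z)$.

Choose $(x_0,v_0)$ with $G_2(x_0,v_0)\ne0$. Then $m=G_1(\cdot,v_0)/G_2(\cdot,v_0)$ is analytic near $x_0$. Suppose that the hypothesis of Lemma \ref{lem:onto} holds, and take $Q\in I$ with $Q^{[m]}(x_0)=1$. The polynomial $Q_1=\sum_lm^{(l)}(x_0)\partial_s^lQ/l!$ satisfies $Q_1(\sigma,z)=1$. At $(x_0,v_0)$, Leibniz's rule gives
\[
0=Q(\partial)G_1=Q(\partial)(mG_2)=Q_1(\partial)G_2=G_2,
\]
which is a contradiction.

Hence $my_2=y_1$ near $x_0$, for some $t$ and $y_1,y_2\in\cE_t$ with $y_2\not\equiv0$. The analytic function $G_1(\cdot,v_0)y_2-G_2(\cdot,v_0)y_1=G_2(\cdot,v_0)(my_2-y_1)$ then vanishes on all of $\R$. The zeros of $G_2(\cdot,v_0)$ are isolated and $m$ is continuous, so $my_2=y_1$ everywhere.
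\end{proof}

\end{document}
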